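# Contractive SSMs are Sums of SSD Heads: Tight State Size Bounds Under Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured state space duality (SSD) gives an attention form to state space models (SSMs) with scalar transitions. We determine how much state this restriction costs when the weights must stay bounded. Consider dense SSMs of state size $N$ and length $T$, with $2\le N\le T$, whose parameters all have norm at most one. We approximate their matrices, to entrywise error $\varepsilon$, by sums of SSD heads with weights at most $K$. The parameters of the heads may depend on the whole sequence. For $K\ge\max(N,16)$ and $0\le\varepsilon\le 1/K$, the total state size needed in the worst case is

$$\Theta\!\left(N\log\left(2\min\left\{\frac TN,\ \frac{\log(1/\varepsilon)}{\log K}\right\}\right)\right).$$

Exact representation therefore costs a factor $\log(2T/N)$ under any finite weight bound. Approximation converges doubly exponentially in the ratio of the state sizes, uniformly in the length. The upper bound uses only gates in $\{0,1\}$, while the lower bound holds for all complex diagonal SSMs with gates in the unit disc.

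## 1 Introduction

Structured state space models restrict their transition matrices in order to run efficiently. Mamba uses diagonal transitions, and Mamba-2 uses multiples of the identity (Dao and Gu 2024). In return, a Mamba-2 head has a dual form as masked attention and an algorithm built from matrix multiplications.

Dao and Gu also provide a way to measure what is lost. They identify every SSM with a semiseparable matrix, so different transition structures can be compared through the matrices they generate. As algebra, the comparison favors simple structures. If the transitions are invertible, then

$$C_t^\top A_t\cdots A_{s+1}B_s=\big(C_t^\top A_t\cdots A_2\big)\big((A_s\cdots A_2)^{-1}B_s\big).\tag{1}$$

This turns a dense SSM into linear attention with the same state size. However, the new keys can be arbitrarily large, and the identity then depends on cancellation between large numbers. Our goal is to find how far the duality extends when the weights are bounded.

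**The Cost of Diagonal Structure.** Call an SSM *contractive* if all of its parameters have norm at most one. We compare its matrix with sums of SSD heads, or equivalently diagonal SSMs, whose weights are at most $K$.

- We show that, for $K\ge16$, a total of $O(N\log(2+\log_K(1/\varepsilon)))$ states gives entrywise error $\varepsilon$ at every length (Section 3). In particular, weights at most $16$ need only $O(N\log\log(1/\varepsilon))$ states as $\varepsilon\to0$.
- We prove a matching lower bound for $K\ge\max(N,16)$, $\varepsilon\le1/K$ and long sequences (Section 4). The hard example is a buffer followed by a constant decay.
- We show that exact representation takes $\Theta(N\log(2T/N))$ states for every finite $K\ge1$, even if $K$ grows with $N$ and $T$. Thus (1) has no counterpart with uniformly bounded weights and $O(N)$ states.

**Scope.** These results concern the matrices that the models can represent. Our construction reads all the dense parameters before choosing the diagonal ones, so it does not produce a layer with token-local parameters. The lower bound holds even with this freedom.

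## 2 Background and Overview

### 2.1 Structured State Space Models

An SSM computes $h_t=A_th_{t-1}+B_tx_t$ and $y_t=C_t^\top h_t$ for $t=1,\dots,T$, starting from $h_0=0$. Write $A_{t:s}=A_t\cdots A_{s+1}$, with $A_{t:t}=I$. Then $y=Mx$, where $M$ is lower triangular and

$$M_{ts}=C_t^\top A_{t:s}B_s\qquad(s\le t).$$

**Definition 2.1.** An SSM with $A_t\in\mathbb R^{N\times N}$ and $B_t,C_t\in\mathbb R^N$ is **contractive** if $\|A_t\|,\|B_t\|,\|C_t\|\le1$ for all $t$.

No spectral gap is assumed. The class includes rotations, projections, and the gated delta rule with unit keys and queries (Yang et al. 2025).

### 2.2 Sums of SSD Heads

**Definition 2.2.** A **mode** is a lower triangular matrix with entries $c_ta_{t:s}b_s$, for complex scalars $a_t,b_t,c_t$. It has **weight at most $K$** if $|a_t|\le1$, $|c_t|\le1$ and $|b_t|\le K$ for all $t$. A **diagonal model** of size $m$ and weight $K$ is a sum of $m$ such modes.

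The scalars $a_t$ are the *gates*. An SSD head of state size $n$ is a sum of $n$ modes that share their gates, and one mode is an SSD head of state size one (Dao and Gu 2024, Section 5.1). Hence diagonal models of size $m$ are exactly the sums of SSD heads, applied to a common input, with total state size $m$.

**Definition 2.3.** $\mathsf D(N,T,\varepsilon,K)$ is the least $m$ with the following property. For every contractive SSM of state size $N$ and length $T$, some diagonal model $\widehat M$ of size $m$ and weight $K$ satisfies $\max_{s,t}|M_{ts}-\widehat M_{ts}|\le\varepsilon$.

### 2.3 Overview: The State Size of the Dual Form

Put $\lambda=\ln(1/\varepsilon)/\ln K$, with $\lambda=\infty$ when $\varepsilon=0$.

**Theorem 2.4.** *Let $2\le N\le T$, $K\ge\max(N,16)$ and $0\le\varepsilon\le1/K$. Then, with absolute constants,*

$$\mathsf D(N,T,\varepsilon,K)=\Theta\big(N\log(2\min\{T/N,\lambda\})\big).$$

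**Upper Bound.** We split the sequence recursively. On each interval, a singular value of the transition product is large, negligible, or intermediate. Large directions are handled by a well-conditioned version of (1), and negligible ones are dropped. Only intermediate directions cost new states at every level. With suitable cuts, each direction is intermediate for $O(\log(2+\lambda))$ levels on average.

**Lower Bound.** We sample the hard example at geometrically increasing spacings. A determinant inequality shows that every spacing needs $\Omega(N)$ states whose memory is comparable to that spacing. One mode can serve only a constant number of spacings on average.

### 2.4 Notation

Norms are Euclidean and spectral. A *contraction* is a matrix of norm at most one. Singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$, and $\rho_\theta(G)$ counts the singular values of $G$ that exceed $\theta$. Multiplying by a contraction cannot increase any singular value.

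We use two standard facts.

**(F1) Inertia.** Suppose a real quadratic form has $k$ positive eigenvalues. Every subspace on which it is positive definite extends to such a subspace of dimension $k$. This is Sylvester's law applied to the subspace and its orthogonal complement under the form.

**(F2) Horn's inequality** (Horn and Johnson 1991, Section 3.3). If $G,H$ are invertible contractions and $f$ is concave and nondecreasing, then

$$\sum_i f\big(-\ln\sigma_i(HG)\big)\ge\sum_i f\big(-\ln\sigma_i(G)-\ln\sigma_i(H)\big).$$

## 3 Contractive State Space Models are Sums of SSD Heads

The main result of this section is a construction whose size does not depend on the length.

**Theorem 3.1.** *For all $N,T\ge1$, $K\ge16$ and $0<\varepsilon\le1$,*

$$\mathsf D(N,T,\varepsilon,K)\le 7N+10N\ln(8\lambda+19).$$

*The approximating model has real parameters and gates in $\{0,1\}$.*

- Section 3.1 reduces the problem to rank-one pieces supported on intervals.
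- Section 3.2 chooses a block decomposition adapted to the transitions.
- Sections 3.3 and 3.4 treat its diagonal and off-diagonal blocks.
- Section 3.5 counts the states.

### 3.1 Linear Attention with Resets

A **cell** consists of an interval $J$ and real sequences $p,q$ supported on $J$. It contributes $p_tq_s$ to each entry with $s\le t$. Its weight is $\max|p_t|\cdot\max|q_s|$.

**Lemma 3.2.** *Suppose a family of cells has weights at most $K$, and each position lies in at most $m$ of their intervals. Then their sum is a diagonal model of size $m$ and weight $K$, with gates in $\{0,1\}$.*

*Proof.* Color the intervals greedily by left endpoint, using $m$ colors, so that intervals of one color are disjoint. Give each color a mode. Its gate is $0$ at the first position of each of its cells and $1$ elsewhere. On each cell, rescale so that $|p_t|\le1$ and $|q_t|\le K$, and set $c_t=p_t$, $b_t=q_t$. Outside the cells set $b_t=c_t=0$. ∎

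The usual dyadic decomposition already gives an exact representation.

**Proposition 3.3.** *For $T\ge N$, we have $\mathsf D(N,T,0,1)\le N(1+\lceil\log_2(T/N)\rceil)$.*

*Proof.* Halve the sequence recursively until the intervals have length at most $N$. If an interval is cut after position $u$, its off-diagonal block has entries $(C_t^\top A_{t:u})(A_{u:s}B_s)$. This is a sum of $N$ cells of weight at most one. Each final diagonal block is a sum of at most $N$ such cells, one per column. Apply Lemma 3.2. ∎

For the rest of the section, set

$$\tau=\frac2{\sqrt K}\le\frac12,\qquad \delta=\frac{\varepsilon\tau^3}{36},\qquad \kappa=\ln\frac1\tau,\qquad \Lambda=\ln\frac1\delta .$$

Singular values above $\tau$ are the large ones, and those at most $\delta$ are negligible. Since $\kappa\ge\frac14\ln K\ge\ln2$, we have $1\le\Lambda/\kappa\le4\lambda+9$.

We may assume that every $A_t$ is invertible. Indeed, replacing zero singular values by small enough positive ones changes each entry of $M$ by at most $\varepsilon/2$. It remains to achieve error $\varepsilon/2$.

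### 3.2 An Adaptive Block Decomposition

For an invertible contraction $G$, define the potential

$$\Psi(G)=\sum_{i=1}^N f(-\ln\sigma_i(G)),\qquad f(x)=\ln\Big(1+\frac{\min(x,2\Lambda)}\kappa\Big).$$

It is continuous, vanishes at $I$, and cannot decrease under multiplication by a contraction. Moreover,

$$0\le\Psi(G)\le N\ln(8\lambda+19).\tag{2}$$

For an interval $v=[l,r]$, write $\Psi(v)=\Psi(A_{r:l})$ and $k(v)=\rho_\tau(A_{r:l})$.

**Lemma 3.4.** *Every interval $v=[l,r]$ with $l<r$ can be cut into children $[l,u]$ and $[u+1,r]$ so that*

$$e(v):=\max\{\rho_\delta(A_{u+1:l}),\ \rho_\delta(A_{r:u})\}$$

*satisfies, for both children $v'$,*

$$e(v)\le k(v')+5\big(\Psi(v)-\Psi(v')\big).\tag{3}$$

*Proof.* For $l\le u<r$, take the polar decomposition $A_{u+1}=O\Sigma$. For $\xi\in[0,1]$, put

$$G=\Sigma^\xi A_{u:l},\qquad H=A_{r:u+1}O\Sigma^{1-\xi}.$$

Then $HG=A_{r:l}$. The singular values of each factor at $(u,1)$ agree with those at $(u+1,0)$. As $(u,\xi)$ sweeps the interval, $\Psi(G)-\Psi(H)$ therefore moves continuously from $-\Psi(v)$ to $\Psi(v)$. Choose a point where $\Psi(G)=\Psi(H)$.

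Let $x_i\le y_i$ be the smaller and the larger of $-\ln\sigma_i(G)$ and $-\ln\sigma_i(H)$. By (F2),

$$2\big(\Psi(v)-\Psi(G)\big)\ge\sum_i\big[2f(x_i+y_i)-f(x_i)-f(y_i)\big]\ge\sum_i\big[f(x_i+y_i)-f(x_i)\big].$$

All terms of the last sum are nonnegative. Consider an index with

$$\min\{\rho_\tau(G),\rho_\tau(H)\}<i\le\max\{\rho_\delta(G),\rho_\delta(H)\}.$$

Then $x_i<\Lambda$ and $y_i\ge\kappa$, so $\min(x_i+y_i,2\Lambda)\ge x_i+\max(x_i,\kappa)$. Its term is therefore at least $\ln(3/2)>2/5$. It follows that

$$\max\{\rho_\delta(G),\rho_\delta(H)\}\le\min\{\rho_\tau(G),\rho_\tau(H)\}+5\big(\Psi(v)-\Psi(G)\big).$$

Monotonicity of singular values finishes the proof. The left side is at least $e(v)$. For either child, the minimum on the right is at most $k(v')$, and $\Psi(v')\le\Psi(G)=\Psi(H)$. ∎

Apply the lemma recursively to $[1,T]$. The result is a binary tree whose leaves are single positions. We will not need a bound on its depth.

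### 3.3 Diagonal Blocks

On each node we invert the transition product along its large directions. We need a child to reuse the directions chosen by its parent, without compounding the condition numbers. Fact (F1) achieves both.

**Lemma 3.5.** *There are matrices $R_v$, one for each node $v=[l,r]$, such that:*

1. *$\operatorname{rank}R_v=k(v)$, $\ R_vA_{r:l}R_v=R_v$, and $\|R_v\|\le1/\tau$.*
2. *For each child $v'=[l',r']$, the matrix $\Delta_{v'}=R_{v'}-A_{l':l}R_vA_{r:r'}$ has rank at most $k(v')-k(v)$.*

*Proof.* On $\mathbb R^N\times\mathbb R^N$, consider the quadratic form

$$\omega_v(x,y)=2y^\top A_{r:l}x-\tau(\|x\|^2+\|y\|^2).$$

Its eigenvalues are $\pm\sigma_i(A_{r:l})-\tau$, so exactly $k(v)$ are positive. Working down from the root, we choose a positive definite subspace of dimension $k(v)$ at every node. We store the two components of its basis vectors as the columns of $X_v$ and $Y_v$.

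To pass to a child, use the map

$$(x,y)\mapsto(A_{l':l}x,\ A_{r:r'}^\top y).$$

It preserves the bilinear term and does not increase either norm. Hence it sends the parent's subspace injectively to a positive definite subspace of $\omega_{v'}$. Extend this image by (F1), keeping the image of the parent's basis as the first basis vectors.

Put $S_v=Y_v^\top A_{r:l}X_v$. For $z\ne0$, positivity gives

$$z^\top S_vz>\tau\|X_vz\|\,\|Y_vz\|.$$

In particular, $S_v$ is invertible. Define $R_v=X_vS_v^{-1}Y_v^\top$, or $R_v=0$ if $k(v)=0$. The rank and the product identity follow directly.

For the norm, let $z=S_v^{-1}Y_v^\top w$ be nonzero. Then

$$\tau\|X_vz\|\,\|Y_vz\|<z^\top S_vz=(Y_vz)^\top w\le\|Y_vz\|\,\|w\|,$$

so $\|R_vw\|=\|X_vz\|\le\|w\|/\tau$.

Finally, $S_v$ is the leading block of $S_{v'}$, and

$$\Delta_{v'}=X_{v'}\big(S_{v'}^{-1}-(S_v^{-1}\oplus0)\big)Y_{v'}^\top .$$

The middle factor annihilates the first $k(v)$ columns of $S_{v'}$. These columns are independent, which gives the rank bound. ∎

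Set $\Delta_v=R_v$ at the root. For $t\in v=[l,r]$, define

$$P_v(t)=A_{t:l}R_vA_{r:t},\qquad Q_v(t)=I-P_v(t).$$

These matrices are idempotent. They satisfy $Q_v(t)A_{t:s}=A_{t:s}Q_v(s)$ and $\|Q_v(t)\|\le3/(2\tau)$. At a leaf, $k(v)=N$ and $Q_v=0$.

Let $s\le t$, and let $v$ be the smallest node containing both. Telescoping from the root to $v$ gives

$$A_{t:s}=\sum_{\text{nodes }v'=[l',r']\,\supseteq\, v}A_{t:l'}\,\Delta_{v'}\,A_{r':s}\;+\;A_{t:s}Q_v(s).\tag{4}$$

Multiply by $C_t^\top$ and $B_s$, and expand each $\Delta_{v'}$ by its singular value decomposition. The terms of the sum become $\operatorname{rank}\Delta_{v'}$ cells on $v'$, each of weight at most $2/\tau\le K$. The rank bounds telescope along every path, so **each position lies in at most $N$ of these cells**.

### 3.4 Low-Rank Blocks

The last term of (4) remains. Fix an internal node $v=[l,r]$ with cut $u$, and write $Q=Q_v$. For $l\le s\le u<t\le r$, this term equals $F_tG_s$, where

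$$F_t=A_{t:u}Q(u),\qquad G_s=Q(u)A_{u:s}.$$

For $t\in v$, let $d_v(t)$ be $\rho_\delta(A_{t:u})$ if $t>u$, and $\rho_\delta(A_{u:t})$ if $t\le u$.

**Lemma 3.6.** *The block $(C_t^\top F_tG_sB_s)_{s\le u<t}$ is approximated entrywise within $\varepsilon/2$ by a sum of cells of weight at most $K$. The cells have intervals inside $v$ and contribute nothing outside the block. Position $t$ lies in at most $2(d_v(t)-k(v))$ of them.*

*Proof.* **Removing the large directions.** Put $\delta'=3\delta/\tau^2<1$. We claim that, for all $s\le t$ in $v$,

$$\rho_{\delta'}\big(Q(t)A_{t:s}Q(s)\big)\le\rho_\delta(A_{t:s})-k(v).\tag{5}$$

Factor $R_v=XY^\top$, where $X$ and $Y$ have $k(v)$ independent columns and norm at most $\tau^{-1/2}$. Lemma 3.5 gives $Y^\top A_{r:l}X=I$. Consequently,

$$\begin{bmatrix}Y^\top A_{r:t}\\ Q(t)\end{bmatrix}A_{t:s}\begin{bmatrix}A_{s:l}X& Q(s)\end{bmatrix}=\begin{bmatrix}I_{k(v)}&0\\0&Q(t)A_{t:s}Q(s)\end{bmatrix}.$$

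Each outer factor has squared norm at most $1/\tau+9/(4\tau^2)\le3/\tau^2$. Comparing singular values proves (5). Both $F_t$ and $G_s$ have the form bounded in (5).

**Nested truncation.** The quadratic forms $(2\delta')^2\|z\|^2-\|F_tz\|^2$ increase with $t$. By (F1), they have nested maximal positive definite subspaces. Let $\Pi_t$ project orthogonally onto the complement of the subspace chosen at $t$. Then

$$\|F_t-F_t\Pi_t\|\le2\delta',\qquad j_t:=\operatorname{rank}\Pi_t\le\rho_{\delta'}(F_t)\le d_v(t)-k(v).$$

Apply the same argument to $G_s^\top$, moving left from $u$. It gives nested projections $\Pi_s$ with $\|G_s-\Pi_sG_s\|\le2\delta'$ and rank $j_s\le d_v(s)-k(v)$. Therefore

$$\|F_tG_s-F_t\Pi_t\Pi_sG_s\|\le2\cdot2\delta'\cdot\frac3{2\tau}=\frac{18\delta}{\tau^3}=\frac\varepsilon2 .$$

**Splitting into cells.** Choose orthonormal bases $(e_i)$ and $(e'_j)$ adapted to the two nested families. Thus $\Pi_t$ projects onto $e_1,\dots,e_{j_t}$ for $t>u$, and $\Pi_s$ projects onto $e'_1,\dots,e'_{j_s}$ for $s\le u$. With $o_{ij}=e_i^\top e'_j$,

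$$I=\sum_{n=1}^N\Big[e_n\Big(\sum_{j\ge n}o_{nj}e'_j\Big)^{\!\top}+\Big(\sum_{i>n}o_{in}e_i\Big)(e'_n)^\top\Big].$$

Each of the two terms with index $n$ has the form $\phi\psi^\top$ with $\|\phi\|,\|\psi\|\le1$. Give it the cell

$$p_t=C_t^\top F_t\Pi_t\phi\quad(u<t\le r),\qquad q_s=\psi^\top\Pi_sG_sB_s\quad(l\le s\le u),$$

with all other values zero. These cells sum to the truncated block, and their weights are at most $9/(4\tau^2)\le K$.

The vectors $\phi$ and $\psi$ involve only basis vectors of index at least $n$. Hence the cell is supported on $\{t\in v:j_t\ge n\}$. This set is an interval, because $j_t$ is nonincreasing away from the cut on each side. Position $t$ lies in $2j_t$ of these intervals. ∎

### 3.5 Total State Size

*Proof of Theorem 3.1.* Each entry of $M$ belongs to at most one off-diagonal block, so the errors of Lemma 3.6 do not accumulate. It remains to count the cells that contain a position $t$.

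Follow the path from the root to the leaf $t$. Let $v_1,\dots,v_h$ be the nodes at which it enters a right child, in order. For $i<h$, the product from the cut of $v_i$ to $t$ contains the factor $A_{u+1:l}$ belonging to $v_{i+1}$. Hence $d_{v_i}(t)\le e(v_{i+1})$. Since $d_{v_h}(t)\le N$,

$$\sum_{i=1}^h\big(d_{v_i}(t)-k(v_i)\big)\le N+\sum_{i=1}^h\big(e(v_i)-k(v_i)\big).$$

The same inequality holds for the nodes at which the path enters a left child, using the factors $A_{r:u}$. Add the two inequalities and telescope (3) along the path. Summing over its internal nodes, (2) gives

$$\sum_v\big(d_v(t)-k(v)\big)\le2N+\sum_v\big(e(v)-k(v)\big)\le3N+5N\ln(8\lambda+19).$$

Lemma 3.6 contributes at most twice this many cells at $t$, and Section 3.3 contributes at most $N$. Lemma 3.2 completes the proof. ∎

**Remark 1.** Replacing $\varepsilon$ by $\varepsilon/T$ gives error $\varepsilon$ in the spectral norm, with $O(N\log\log(16T/\varepsilon))$ states and weight $16$.

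## 4 A Matching Lower Bound for Diagonal Models

The construction above uses no fractional or complex gates. This section shows that such gates improve the worst-case state size by at most a constant factor, in the range of Theorem 2.4.

**Theorem 4.1.** *Let $N\ge2$, $K\ge1$, and $L=2^d$ for an integer $d\ge0$. If $T\ge N(L+1)$ and $0\le\varepsilon\le(4NKL)^{-52L}$, then*

$$\mathsf D(N,T,\varepsilon,K)\ge\frac{\lfloor N/2\rfloor\,(d+1)}8 .$$

Throughout the proof, put

$$n=\lfloor N/2\rfloor,\qquad Z=4NKL,\qquad\eta=Z^{-2},\qquad V=52L\ln Z,\qquad\theta=e^{-V}\ge\varepsilon .$$

### 4.1 The Buffered Decay Model

Use chunks $0,\dots,L$, each consisting of $n$ *write* tokens followed by $n$ *read* tokens. The state is $(h',h'')\in\mathbb R^n\times\mathbb R^n$. Any remaining tokens or state coordinates are unused.

- The $i$th write token has $B=(\mathbf e_i,0)$ and $C=0$, where $\mathbf e_i$ is a standard basis vector.
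- The $i$th read token has $B=0$ and $C=(0,\mathbf e_i)$.
- The transition at the first token of a chunk is $(h',h'')\mapsto(0,\tfrac12h'+\eta h'')$. All other transitions are the identity.

This SSM is contractive. Its block from the writes of chunk $i$ to the reads of chunk $j$ is

$$M^{(j,i)}=\frac{\eta^{j-i}}{2\eta}I_n\quad(j>i),\qquad M^{(j,j)}=0.\tag{6}$$

Away from the diagonal, this is one SSD head with constant decay. That head would put the large value $1/(2\eta)$ on the diagonal, which the weight bound forbids.

Fix a diagonal model $\widehat M$ of size $m$, weight $K$ and error at most $\varepsilon$. We may assume $m\le nL$, since otherwise the theorem holds. Factor each mode $\nu$ through its state at the last write token of every chunk. For $j\ge i$, this gives

$$\widehat M^{(j,i)}=\sum_{\nu=1}^m\gamma_{j,\nu}\,\alpha_{j:i,\nu}\,\beta_{i,\nu}^\top .$$

Here $|\alpha_{j,\nu}|\le1$. The entries of $\gamma_{j,\nu}\in\mathbb C^n$ have modulus at most $1$, and those of $\beta_{j,\nu}\in\mathbb C^n$ have modulus at most $K$.

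### 4.2 The Cost of One Time Scale

Fix a spacing $w\in\{1,2,4,\dots,L\}$, and sample the chunks $0,w,\dots,L$. A **gap** is an interval $J=(iw,(i+1)w]$ between consecutive samples. Its **loss** for mode $\nu$ is

$$\ell_\nu(J)=-\ln\prod_{j\in J}|\alpha_{j,\nu}|\in[0,\infty].$$

The gap is **light** for $\nu$ if $\ell_\nu(J)\le V$. A **run** is a maximal nonempty sequence of consecutive light gaps of one mode, together with the samples at their endpoints. Different runs of the same mode share no sample.

Let $\mathcal R_w$ count the runs of all modes, and let $\mathcal L_w$ be the total loss of their light gaps.

**Lemma 4.2.** *For every spacing $w$,*

$$\mathcal R_w+\frac{\mathcal L_w}V\ge\frac{nL}{2w}.$$

*Proof.* Put $g=L/w$ and renumber the samples $0,\dots,g$. Each run $R$ is a scalar SSM on its samples. It inherits vectors $\beta_{R,j},\gamma_{R,j}$ from its mode, and its gate $\alpha_{R,j}$ is the product across the gap from sample $j-1$ to sample $j$.

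**Subtracting the decay.** Add $n$ artificial runs, each covering all samples. The $i$th has $\gamma=\mathbf e_i$, $\beta=-\mathbf e_i/(2\eta)$ and gates $\eta^w$. Let $H$ be the block lower triangular matrix generated by all the runs, and let $D=\operatorname{diag}(D_0,\dots,D_g)$ be its block diagonal.

Below the diagonal, the artificial runs generate the negative of (6). The original runs generate $\widehat M$, except for terms that cross a gap which is not light. Each omitted term has entries of modulus at most $K\theta$. Thus the entries of $H-D$ have modulus at most $\varepsilon+mK\theta\le2nLK\theta$, and

$$\|H-D\|\le n(g+1)\cdot2nLK\theta\le Z^4\theta.\tag{7}$$

Each $D_j$ differs from $-\frac12Z^2I_n$ by a matrix of norm at most $nmK\le Z^2/4$. In particular, $|\det D_j|\ge1$.

**A linear system.** Introduce a variable $x_j\in\mathbb C^n$ for each sample, and a scalar $h_{R,j}$ for each run $R$ and each of its samples $j$. Let $\mathcal G$ be the square matrix whose rows are the linear forms

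$$\begin{aligned}
&\text{(a)}\quad h_{R,j+1}-\alpha_{R,j+1}h_{R,j}-\beta_{R,j+1}^\top x_{j+1}&&\text{for } j,j+1\in R,\\
&\text{(b)}\quad h_{R,j}&&\text{for the last sample } j \text{ of } R,\\
&\text{(c)}\quad \textstyle\sum_{R\ni j}\gamma_{R,j}h_{R,j}-D_jx_j&&\text{for } 0\le j\le g.
\end{aligned}$$

Its order is at most $(m+2n)(g+1)\le6nLg\le Z^2$. Its entries have modulus at most $Z^2$, so $\|\mathcal G\|\le Z^4$. We estimate its determinant in both directions of time.

**Backward in time.** Assign rows (a) and (b) to the variable $h_{R,j}$, and rows (c) to $x_j$. In the order $x_0,h_{\cdot,0},x_1,h_{\cdot,1},\dots$, the matrix is block upper triangular. Its diagonal blocks are $-\alpha_{R,j+1}$, $1$ and $-D_j$. Therefore

$$|\det\mathcal G|\ge e^{-\mathcal L_w}\eta^{nL}=e^{-\mathcal L_w}Z^{-2nL}.\tag{8}$$

**Forward in time.** Given $x$, compute each run from zero initial state:

$$h_{R,j}=\sum_{i\in R,\ i\le j}\alpha_{R,j:i}\,\beta_{R,i}^\top x_i .$$

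Then rows (a) vanish, and rows (c) equal $(H-D)x$. Requiring rows (b) to vanish imposes $\mathcal R_w+n$ linear conditions on the $n(g+1)$ coordinates of $x$.

By (7), $\mathcal G$ has norm at most $Z^4\theta$ on the resulting subspace, whose dimension is at least $ng-\mathcal R_w$. It therefore has at least that many singular values bounded by $Z^4\theta$. Hence

$$|\det\mathcal G|\le Z^{24nLg}\,\theta^{\,ng-\mathcal R_w}.\tag{9}$$

This bound also holds when $ng-\mathcal R_w<0$, because $\theta<1$.

Comparing (8) and (9) gives

$$V(ng-\mathcal R_w)\le\mathcal L_w+26nLg\ln Z=\mathcal L_w+\tfrac12Vng,$$

which is the claim. ∎

### 4.3 Summing over Time Scales

**Lemma 4.3.** *Summing over $w=1,2,4,\dots,L$,*

$$\sum_w w\Big(\mathcal R_w+\frac{\mathcal L_w}V\Big)\le4mL .$$

*Proof.* Fix one mode. The gaps at all spacings are the dyadic subintervals of $(0,L]$. Loss is nonnegative and additive, so every dyadic subinterval of a light gap is light. The maximal light gaps are disjoint and have total length at most $L$. Let $J$ be one of them.

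At each spacing $w\le|J|$, the gaps inside $J$ have total loss at most $V$. Also, at most one run has its last gap inside $J$, since that gap must be the rightmost one in $J$. The contribution of $J$ is therefore at most $\sum_{w\le|J|}2w\le4|J|$. Sum over $J$ and over the modes. ∎

*Proof of Theorem 4.1.* Multiply Lemma 4.2 by $w$ and sum over the $d+1$ spacings. Lemma 4.3 gives $(d+1)nL/2\le4mL$. ∎

### 4.4 Summary: The Complete Tradeoff

*Proof of Theorem 2.4.* Put $\mu=\min\{T/N,\lambda\}\ge1$. The upper bound follows from Proposition 3.3 and Theorem 3.1.

For the lower bound, we first show that $\mathsf D\ge n=\lfloor N/2\rfloor$. An SSM with identity transitions can write $n$ coordinates and then read them, which produces an off-diagonal block $I_n$. An entrywise perturbation of size $\varepsilon\le1/(2n)$ leaves this block invertible. In a diagonal model of size $m$, the block has rank at most $m$.

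If $\mu\ge208$, let $L=2^d$ be the largest power of two with $208L^2\le\mu$. Then $N(L+1)\le T$. Since $4NKL\le K^{4L}$,

$$\varepsilon\le K^{-208L^2}\le(4NKL)^{-52L}.$$

Theorem 4.1 gives $\mathsf D\ge\frac n{16}\log_2(\mu/208)$. This inequality is trivial when $\mu<208$. Combining it with $\mathsf D\ge n\ge N/3$ yields

$$\mathsf D\ge\frac N{75}\log_2(2\mu).\qquad∎$$

Since $\mathsf D$ is nonincreasing in $K$, Theorem 2.4 and Proposition 3.3 describe both ends of the tradeoff.

**Corollary 4.4.** *Let $N\ge2$.*

1. *For every $T\ge N$ and every finite $K\ge1$, we have $\mathsf D(N,T,0,K)=\Theta(N\log(2T/N))$.*
2. *Let $K\ge\max(N,16)$, and let $m/N$ exceed a sufficiently large absolute constant. The best entrywise error that diagonal models of size $m$ and weight $K$ can guarantee, over contractive SSMs of state size $N$ and all lengths, is $K^{-2^{\Theta(m/N)}}$.*

## 5 Related Work and Discussion

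### 5.1 State Space Models

**Duality.** Dao and Gu (2024) introduced the matrix framework used here. They also note that zero gates separate independent sequences, which is the mechanism of Lemma 3.2. The closest continuation of their work is Hu et al. (2025), who write diagonal SSMs as sums of SSD heads and characterize the semiseparable matrices that have a single masked attention dual. Rochau (2026) characterizes diagonalization in a fixed basis and distinguishes it from changes of frame such as (1). Those characterizations are algebraic. Theorem 2.4 determines the state size once the weights are bounded.

**Expressivity.** Diagonal models have known limitations when their parameters are time-invariant and real (Ran-Milo et al. 2024), or are computed locally from the tokens (Merrill et al. 2024; Shakerinava et al. 2026). Theorem 3.1 lifts both restrictions, so it is consistent with these results. It shows that little state overhead is forced by diagonal structure alone, and Theorem 4.1 identifies the part that is unavoidable.

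### 5.2 Structured Matrices

**Diagonalization.** The interval decomposition of a sequence of linear maps (Gabriel 1972) gives an exact diagonal model of size $N$, even for singular transitions. It gives no bound on the weights, and Corollary 4.4 shows that no uniform bound exists once $T/N$ is large. Well-conditioned approximate diagonalization of a single matrix was studied by Davies (2007) and Banks et al. (2019). For time-varying differential equations, Millionshchikov (1969) proved that integrally separated systems, which can be diagonalized, are dense. These approximation results keep the dimension fixed and perturb the generator. We let the dimension grow and control all transition products at once.

**Techniques.** Proposition 3.3 is the standard hierarchical low-rank decomposition, which also underlies log-linear attention (Guo et al. 2025). The formula for $R_v$ is a skeleton approximation in the sense of Goreinov et al. (1997). Counting singular values through an indefinite form is familiar from time-varying Hankel-norm approximation (Dewilde and van der Veen 1998). The dimension count in Lemma 4.2 resembles the argument of Graham and Pollak (1971), and summing over dyadic time scales follows a pattern used by Pătraşcu and Demaine (2006). The ingredients specific to our proofs are the potential that selects the cuts, the nested inverses with a common norm bound, and the comparison of the forward and backward determinant estimates.

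## 6 Conclusion

We determined, up to absolute constants, the state that sums of SSD heads need to reproduce the matrix of a contractive SSM, for weights $K\ge\max(N,16)$ and entrywise error at most $1/K$. The overhead is logarithmic in the length for exact representation, and doubly logarithmic in $1/\varepsilon$ for approximation at all lengths. Linear attention with resets attains both bounds, and general diagonal gates improve them by at most a constant factor.

## References

- J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava (2019). "Gaussian Regularization of the Pseudospectrum and Davies' Conjecture." arXiv:1906.11819.
- T. Dao and A. Gu (2024). "Transformers are SSMs: Generalized Models and Efficient Algorithms Through Structured State Space Duality." arXiv:2405.21060.
- E. B. Davies (2007). "Approximate Diagonalization." *SIAM J. Matrix Anal. Appl.* 29(4).
- P. Dewilde and A.-J. van der Veen (1998). *Time-Varying Systems and Computations.* Kluwer.
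- P. Gabriel (1972). "Unzerlegbare Darstellungen I." *Manuscripta Math.* 6.
- S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin (1997). "A Theory of Pseudoskeleton Approximations." *Linear Algebra Appl.* 261.
- R. L. Graham and H. O. Pollak (1971). "On the Addressing Problem for Loop Switching." *Bell System Tech. J.* 50.
- H. Guo, S. Yang, T. Goel, E. P. Xing, T. Dao, and Y. Kim (2025). "Log-Linear Attention." arXiv:2506.04761.
- R. A. Horn and C. R. Johnson (1991). *Topics in Matrix Analysis.* Cambridge University Press.
- J. Y.-C. Hu, X. Zhang, A. ElSheikh, W. Wu, and H. Liu (2025). "On Structured State-Space Duality." arXiv:2510.04944.
- W. Merrill, J. Petty, and A. Sabharwal (2024). "The Illusion of State in State-Space Models." *ICML.*
- V. M. Millionshchikov (1969). "Systems with Integral Separation Are Everywhere Dense in the Set of All Linear Systems of Differential Equations" (in Russian). *Differ. Uravn.* 5(7).
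- M. Pătraşcu and E. D. Demaine (2006). "Logarithmic Lower Bounds in the Cell-Probe Model." *SIAM J. Comput.* 35(4).
- Y. Ran-Milo et al. (2024). "Provable Benefits of Complex Parameterizations for Structured State Space Models." *NeurIPS.*
- D. Rochau (2026). "Diagonal Equivalence in State Space Models: Characterization, Retrieval Rank, and Selective Extensions." arXiv:2611.03101.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar (2026). "The Expressive Limits of Diagonal SSMs for State-Tracking." arXiv:2603.01959.
- S. Yang, J. Kautz, and A. Hatamizadeh (2025). "Gated Delta Networks: Improving Mamba2 with Delta Rule." *ICLR.*
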